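\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\T}{\mathsf T}

\title{Completing Matrices of Arbitrary Distribution\\ from Random Entries at the Dimension Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matrix of arbitrary distribution is known to be recoverable from generic rank-one measurements as soon as their number exceeds the dimension of its support. Each of these measurements uses a fresh pair of vectors, so the theory does not cover the sampling of entries. We prove that random entries attain the same limit to first order. Let $X\in\R^{m\times n}$ be supported on a set of Hausdorff dimension $d$, let $N=m+n$, and write $X$ in one pair of random row and column bases, drawn from the spherical ensemble. Then $d+O(\sqrt{dN}\log N+N\log^2N)$ randomly chosen entries determine $X$ exactly, with high probability. No assumption on rank, smoothness, or incoherence is made, and the term $\sqrt{dN}\log N$ is optimal up to a factor $\sqrt{\log N}$. For every exact-dimensional distribution with $d\gg N\log^2N$, we also establish an all-or-nothing transition under perturbations of size $\delta\to0$. Slightly more than $d$ entries allow reconstruction with error $\delta^{1-o(1)}$, whereas slightly fewer do not allow error $\delta^\beta$ for any fixed $\beta>0$.
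\end{abstract}

\section{Introduction}
In matrix completion, one observes some entries of a matrix that is known to be simple and wants to infer the others. The basic information-theoretic question is whether it suffices to observe as many entries as the matrix has degrees of freedom.

We study this question in the following form. An unknown matrix $X\in\R^{m\times n}$ is observed through
\begin{equation}\label{eq:model}
Y_\Omega=(Y_{ij})_{(i,j)\in\Omega},\qquad Y=AXB^\T,
\end{equation}
where $\Omega$ is a random set of about $k$ positions and the known invertible matrices $A$ and $B$ specify the row and column bases. With $A$ and $B$ interpreted as feature matrices, \eqref{eq:model} is the model of inductive matrix completion \cite{JD,XJZ}.

Most of the literature takes simplicity to mean low rank. A line of work including \cite{CR,Gross} has led to recovery of $n\times n$ matrices of rank $r$ and bounded coherence from $O(rn\log n)$ random entries by nuclear norm minimization \cite{Hariri}. Identifiability of generic low-rank matrices is studied in \cite{KTT}, and a sharp threshold for fixed rank is given in \cite{GJJV}. These arguments depend on the structure of the set of low-rank matrices.

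Building on the analog compression theory of Wu and Verd\'u \cite{WV}, Riegler, Stotz, and B\"olcskei \cite{RSB} proposed to measure simplicity by dimension alone. For $X$ of arbitrary distribution, they showed that $k$ measurements $a_l^\T Xb_l$ with generic $a_1,b_1,\dots,a_k,b_k$ suffice once $k$ exceeds the lower Minkowski dimension of a support set. Minkowski dimension was later replaced by Hausdorff dimension in \cite{RKSB}; for unstructured measurements see \cite{ABDKR,BGS}. The converse discussed in \cite{ABDKR,RKSB} applies to so-called analytic distributions, and the one in \cite{GS} to unstructured Gaussian measurements.

The proofs in \cite{RSB,RKSB} multiply $k$ small-ball probabilities, one for each independent pair $(a_l,b_l)$. This shows that the kernel of the measurement map avoids the nonzero points of any given set of dimension less than $k$. In \eqref{eq:model}, all measurements share the same $m+n$ vectors, and this null space property is false. Indeed, if a single position $(i,j)$ is missing from $\Omega$, the kernel contains $A^{-1}e_ie_j^\T B^{-\T}$, although the rank-one matrices form a set of dimension only $m+n-1$. To our knowledge, no threshold in terms of dimension alone has been available for random entries.

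\emph{Contributions:} We show that, for random bases, $(1+o(1))d$ random entries determine a matrix of arbitrary distribution and Hausdorff dimension $d$, whenever $d\gg N\log^2N$ with $N=m+n$. The worst-case overhead is determined up to a factor $\sqrt{\log N}$. For stable recovery, we prove achievability and a strong converse for every exact-dimensional distribution. The resulting threshold is $(1+o(1))d$ for every fixed stability exponent. Dimension is thus the first-order sample complexity of completion from entries.

\emph{Notation:} We write $[m]=\{1,\dots,m\}$ and $N=m+n$. The norm $\|\cdot\|$ of a vector or matrix is the largest absolute value of its entries, and $\log$ is the natural logarithm. A Gaussian vector or matrix has i.i.d.\ standard normal entries. The distribution of $X$ is $\mu$, and $\dim_{\mathrm H}$ denotes Hausdorff dimension. The half-open dyadic cube of side $2^{-r}$ containing $X$ is $Q_r(X)$. A $\delta$-perturbation of a vector $y$ is any $y'$ with $\|y'-y\|\le\delta$.

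\section{Almost lossless completion from entries}
We first specify the random bases and the decoders.

\begin{dfn}
A random $\ell\times\ell$ matrix is \emph{spherical} if it is distributed as $GH^{-1}$, with $G$ and $H$ independent Gaussian $\ell\times\ell$ matrices.
\end{dfn}

This is a classical ensemble \cite{EKS}. The graph $\{(x,GH^{-1}x)\}$ is the column span of a Gaussian $2\ell\times\ell$ matrix. Hence a matrix is spherical if and only if its graph is a uniformly distributed $\ell$-dimensional subspace of $\R^{2\ell}$. Given $H$, the rows are i.i.d.\ normal, so they can be viewed as normal features with a random covariance.

\begin{dfn}
For $0<k\le mn$, let $\Omega$ contain each element of $[m]\times[n]$ independently with probability $p=k/(mn)$. Let $A\in\R^{m\times m}$ and $B\in\R^{n\times n}$ be spherical, with $X,A,B,\Omega$ independent. The optimal error probability is
\[
P_e(k)=\inf_g\Pr[g(A,B,\Omega,Y_\Omega)\ne X],
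\]
where the infimum is over measurable decoders, which may depend on $\mu$.
\end{dfn}

\begin{dfn}
A Borel set $\mathcal S$ is an \emph{$\varepsilon$-support set} of $X$ if $\mu(\mathcal S)\ge1-\varepsilon$. The \emph{lower local dimension} at $X$ is
\[
d(X)=\liminf_{r\to\infty}\frac{-\log_2\mu(Q_r(X))}{r}.
\]
We call $X$ \emph{exact-dimensional} with dimension $d$ if the limit exists and equals the constant $d$ almost surely.
\end{dfn}

The probability that $Q_r(X)$ carries less than a fraction $r^{-2}$ of the mass of the concentric cube of three times its side is at most $3^{mn}r^{-2}$. By Borel--Cantelli, cubes may therefore be replaced by balls, and these notions are invariant under translation and scaling. We use the standard fact that $d(X)\le\dim_{\mathrm H}(\mathcal S)$ for $\mu$-almost all $X$ in any Borel set $\mathcal S$ \cite[Ch.~10]{Falconer}.

\section{Main results}
Our first result bounds the error probability by the tail of the local dimension.

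\begin{thm}\label{th1}
There is an absolute constant $C$ such that, with
\[
w=C\sqrt{kN}\log N,
\]
every random matrix $X\in\R^{m\times n}$ satisfies
\[
P_e(k)\le\Pr[d(X)\ge k-w]+N^{-6}.
\]
In particular, if $\mathcal S$ is an $\varepsilon$-support set of $X$ and $k-w>\dim_{\mathrm H}(\mathcal S)$, then $P_e(k)\le\varepsilon+N^{-6}$.
\end{thm}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

With $d=\dim_{\mathrm H}(\mathcal S)$, the last condition holds for $k\ge d+C'(\sqrt{dN}\log N+N\log^2N)$, where $C'$ is absolute. Hausdorff dimension never exceeds the lower Minkowski dimension used in \cite{RSB}.

\begin{rem}
The proof replaces the null space property by three steps.

First, the chain rule shows that a small fraction of the entries are partly predictable from the other samples. This is an analog version of the area theorem argument for erasure codes \cite{KKMPSU} and of the closure argument for random graphs \cite{PP}. The planar projection estimate of \cite{Kaufman} then upgrades partial predictability to localization in a short interval.

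Second, a few fully observed rows and columns turn this small success probability into one close to $1$. This step is in the spirit of sprinkling \cite{ACCFR} and of Talagrand's induction method \cite{Talagrand}.

Third, the decoder simulates those rows and columns by bordering $X$ with noise, much as in coning in rigidity theory \cite{Whiteley}. They therefore need not be observed.
\end{rem}

\begin{exa}
Let the entries of $X$ be i.i.d.\ with the Cantor distribution, so that $d(X)=mn\log2/\log3$. For $m=n\to\infty$, any fixed fraction $p>\log2/\log3$ of the entries of $Y$ determines $X$ with high probability. In the original bases, no unobserved entry could be inferred. Nor is it enough, in general, to change one basis. If $B=I$ and $X$ consists of one Gaussian column and zeros, then $d(X)=m$, but recovery requires $\Omega$ to contain that entire column.
\end{exa}

The next example shows that $w$ is close to the best possible.

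\begin{exa}
Let $m=n$ and $\log n\le\ell\le n/4$. Let the first $\ell$ rows of $X$ be Gaussian and the others zero, so that $d=\ell n$. Column $j$ of $Y$ depends only on the first $\ell$ entries of column $j$ of $XB^\T$. Given $B$, these $\ell n$ numbers have a nondegenerate normal distribution. Thus, if some column of $\Omega$ has fewer than $\ell$ elements, the posterior of $X$ has no atoms and every decoder fails almost surely.

The column counts are independent binomial variables with mean $k/n$. Suppose that $k\le d+c\sqrt{dn\log n}$ for a small absolute $c>0$. By the usual lower bound on binomial tails, each count is then below $\ell$ with probability at least $n^{-1/2}$, for large $n$. Hence $P_e(k)\to1$.
\end{exa}

\section{Stable recovery}
We now perturb the entries. For $\delta,\beta\in(0,1)$, set
\[
P_e(k,\delta,\beta)=\inf_g\Pr\big[\|g(A,B,\Omega,y)-X\|>\delta^\beta\text{ for some $\delta$-perturbation $y$ of }Y_\Omega\big].
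\]
Counting bits shows only that about $\beta d$ entries are necessary. The actual threshold does not depend on $\beta$ to first order.

\begin{thm}\label{th2}
Let $X$ be exact-dimensional with dimension $d$. Let $w$ be as in Theorem \ref{th1}, and suppose that $w<k$ and $0<\beta\le1-1/N$.
\begin{itemize}
\item[(i)] If $k-w>d$, then $\limsup_{\delta\to0}P_e(k,\delta,\beta)\le N^{-4}$.
\item[(ii)] If $k+2w/\beta\le d$, then $\liminf_{\delta\to0}P_e(k,\delta,\beta)\ge1-N^{-4}$.
\end{itemize}
\end{thm}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{rem}
As in \cite{RSB}, our decoders know $\mu$, and no claim is made about their running time. The guarantees hold with high probability over $(A,B,\Omega)$. We do not prove them for almost all fixed $(A,B)$, or for Gaussian or orthogonal $A$ and $B$. The spherical distribution is used because it is preserved by Schur complements. We also leave open whether (ii) has a counterpart for exact recovery that holds for every distribution.
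\end{rem}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec:proofs}
We may assume that $w<k$, since Theorem \ref{th1} is trivial otherwise. Set
\[
\gamma=\sqrt{N/k}\,\log N,\quad L=\lceil500\log N\rceil,\quad f=\lceil20\gamma^{-1}\log N\rceil,\quad s=L(f+3),\quad q=sN+s^2.
\]
Then $w=C\gamma k$, and $w<k\le N^2/4$ gives $N^{-1/2}\le\gamma<1/C$. Taking $C$ large thus makes $\gamma$ small and $N$ large, which we use without further comment. We have $s=O(\gamma^{-1}\log^2N)$, hence $s\le N$ and $q=O(\gamma k)$, with absolute constants. Fix $C$ so large that
\begin{equation}\label{eq:budget}
k-w+q\le(1-11\gamma)k.
\end{equation}

A quantity is \emph{negligible} if it is at most $K\delta^c$, where $K,c>0$ depend only on $m,n,k$, and in particular not on the source distribution. An event is negligible if its probability is. Decoders may use private randomness, which can be fixed at the end by averaging. They may also \emph{erase}, that is, decline to answer. An error or erasure is counted whenever it occurs for at least one $\delta$-perturbation of the observations.

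Both theorems follow from a statement at a single scale.

\begin{lem}\label{lem:scale}
Let $X\in[0,1)^{m\times n}$ and $\delta=2^{-r}$. There is a decoder operating on $A,B,\Omega$ and a $\delta$-perturbation of $Y_\Omega$ with the following properties.
\begin{itemize}
\item[(a)] The event that it outputs a matrix at distance more than $\delta^{\gamma/5}$ from $X$ is negligible.
\item[(b)] For every Borel set $\mathcal E\subseteq\{X:\mu(Q_r(X))\ge\delta^{k-w}\}$, the probability that $X\in\mathcal E$ and the decoder erases is at most $N^{-6}\mu(\mathcal E)$ plus a negligible term.
\end{itemize}
\end{lem}

\emph{Deduction of Theorem \ref{th1}:} By conditioning on an arbitrarily large open cube and rescaling, we may assume that $X\in[0,1)^{m\times n}$. Fix $r_0$. Let $\mathcal E_r$ be the set of $X$ for which $r$ is the least integer $r\ge r_0$ with $\mu(Q_r(X))\ge2^{-r(k-w)}$. These sets are disjoint and cover $\{d(X)<k-w\}$.

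Run the decoders of Lemma \ref{lem:scale} for $r=r_0,r_0+1,\dots$ on the exact observations, and return the first output that is not an erasure. The result is within $2^{-\gamma r_0/5}$ of $X$, except with probability at most
\[
\Pr[d(X)\ge k-w]+\sum_{r\ge r_0}\big(N^{-6}\mu(\mathcal E_r)+K2^{-cr}\big)\le\Pr[d(X)\ge k-w]+N^{-6}+o(1)
\]
as $r_0\to\infty$. On the other hand, the success probability is at most the expected supremum of the posterior masses of closed balls of radius $2^{-\gamma r_0/5}$. As $r_0\to\infty$, this supremum decreases to the mass of the largest posterior atom, or to zero if there is none. The decoder that returns a largest atom, with ties broken lexicographically, therefore satisfies the claimed bound. \qed

\emph{Deduction of Theorem \ref{th2}:} Condition on an open cube of probability at least $1-N^{-5}$, and rescale so that $X\in[0,1/2)^{m\times n}$. This changes probabilities by at most $N^{-5}$, and distances by a constant factor that will not matter. Next translate $X$ by a suitable element of $[0,1/2)^{m\times n}$. By Fubini and Borel--Cantelli, we can arrange that, almost surely,
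\begin{equation}\label{eq:interior}
\operatorname{dist}(X,\partial Q_t(X))\ge t^{-2}2^{-t}\quad\text{for all large }t.
\end{equation}

Fix $\alpha\in[0,1)$ and $d'\in[0,d]$ with $d'<k-w$, and put $\Delta=d-d'$. Define
\[
t_j=\lfloor r-(1-\alpha)(1-\gamma/10)^jr\rfloor\quad(0\le j\le N),\qquad t_{N+1}=r.
\]
Then $t_0=\lfloor\alpha r\rfloor$ and $t_N\ge(1-N^{-2})r-1$.

\emph{Claim.} With probability at least $1-N^{-5}-o(1)$ as $r\to\infty$, the cube $Q_{t_N}(X)$ can be computed from $Q_{t_0}(X)$, any $2^{-r}$-perturbation of $Y_\Omega$, and a message of $\Delta(1-\alpha)r+O(1)$ bits about $X$. The message is empty if $\Delta=0$.

We use random binning \cite{Cover}. For $0\le l\le N$, give each dyadic cube of level $t_{l+1}$ an independent uniform label of $\lceil\Delta(t_{l+1}-t_l)\rceil$ bits. The labeling is known to the decoder. The message lists the labels of the cubes containing $X$.

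A point of $Q_{t_l}(X)\setminus Q_{t_{l+1}}(X)$ has the same message as $X$ with probability at most $2^{-\Delta(r-t_l)}$. So, for almost every $X$, the expected mass of the points in $Q_{t_j}(X)$ that share its message is at most
\[
\sum_{l=j}^{N+1}\mu(Q_{t_l}(X))2^{-\Delta(r-t_l)}\le2^{-dt_j-\Delta(r-t_j)+o(r)},
\]
where we used $\Delta\le d$. By Markov's inequality, with probability $1-o(1)$ the conditional mass of $Q_r(X)$, given $Q_{t_j}(X)$ and the message, is at least
\[
2^{-d'(r-t_j)-o(r)}\ge2^{-(k-w)(r-t_j)}.
\]
Apply Lemma \ref{lem:scale} at level $r-t_j$ to each of these conditional distributions, rescaled to the unit cube. Except with probability $N^{-6}+o(1)$, it locates $X$ to within
\[
2^{-t_j-\gamma(r-t_j)/5}=2^{-t_{j+1}-\gamma(r-t_j)/10+O(1)}.
\]
By \eqref{eq:interior}, this identifies $Q_{t_{j+1}}(X)$. A union bound over $j=0,\dots,N-1$ proves the claim.

For (i), take $\alpha=0$, $d'=d$, and $2^{-r-1}<\delta\le2^{-r}$. The side of $Q_{t_N}(X)$ is then $o(\delta^\beta)$.

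For (ii), suppose that decoders succeed with probability at least $N^{-4}$ along a sequence $\delta\to0$. Take $2^{-r}\le\delta<2^{1-r}$, $0<\alpha<\beta$, and $0\le d'<k-w$. Round the entries of $Y_\Omega$ to multiples of $2^{-r}$. By \eqref{eq:interior}, a successful decoder identifies $Q_{t_0}(X)$ from the rounded entries, up to an event of probability $o(1)$. Outside an event of probability $N^{-5}$, the matrices $A$ and $B$ are bounded by a constant and, by Chernoff's inequality, $|\Omega|\le k+w/2$.

Now apply the claim. With probability at least $N^{-4}-3N^{-5}-o(1)$, the cube $Q_{t_N}(X)$ belongs to a list of
\[
O\big(2^{r(k+w/2+\Delta(1-\alpha))}\big)
\]
cubes, one for each possible value of the rounded entries and the message. This list is independent of $X$. Since $\mu(Q_{t_N}(X))=2^{-dt_N+o(r)}$ almost surely, we must have
\[
k+w/2+\Delta(1-\alpha)\ge d(1-N^{-2})\ge d-1/4.
\]
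Letting $d'\to k-w$ and $\alpha\to\beta$ gives $\beta(d-k+w)\le3w/2+1/4$. This contradicts $\beta(d-k)\ge2w$. \qed

\begin{proof}[Proof of Lemma \ref{lem:scale}]
We may assume that $\delta$ is small in terms of $m,n,k$. The \emph{border} of an $(m+s)\times(n+s)$ matrix consists of the $q$ positions with $i>m$ or $j>n$. We simulate a larger problem in which the border is observed, and then apply Lemma \ref{lem:border} below.

The inverse of a spherical matrix is spherical. So is its upper left $m\times m$ block. Indeed, the graph of the block is obtained from the whole graph by setting the extra input coordinates to zero and deleting the extra output coordinates. This operation commutes with the orthogonal group of the remaining $2m$ coordinates.

Now let $A^+=GH^{-1}$ be spherical of size $m+s$. Its Schur complement $A^+_{11}-A^+_{12}(A^+_{22})^{-1}A^+_{21}$ is the inverse of the upper left block of $(A^+)^{-1}$, and is therefore spherical. By sampling from a conditional distribution, the decoder can thus generate independent Gaussian $G,H$ for which this Schur complement equals $A$. It generates $B^+=G'H'^{-1}$ from $B$ in the same way.

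Let $X^+$ have upper left block $X$ and border $\zeta\in\R^q$, and set
\[
Y^+=A^+X^+(B^+)^\T=GZG'^\T,\qquad Z=H^{-1}X^+H'^{-\T}.
\]
The matrix $\Pi=[I,\,-A^+_{12}(A^+_{22})^{-1}]$ satisfies $\Pi A^+=[A,\,0]$. Defining $\Pi'$ likewise from $B^+$, we get
\begin{equation}\label{eq:schur}
\Pi Y^+\Pi'^\T=AXB^\T=Y.
\end{equation}
Hence the upper left block of $Y^+$ equals $Y$ plus a known linear function of the border of $Y^+$. In particular, if $X=0$ and the border of $Y^+$ vanishes, then $Y^+=0$ and $\zeta=0$. The border of $Y^+$ can therefore be written as $\Xi(\zeta+\Lambda X)$, with known linear maps $\Xi$ and $\Lambda$, where $\Xi$ is invertible.

Choose $K\ge1$, depending only on $m,n,k$, such that with probability at least $1-N^{-6}/4$ the maps $H^{-1},H'^{-1},A^{-1},B^{-1},\Pi,\Pi',\Lambda$ have operator norm at most $K$ with respect to $\|\cdot\|$. The decoder erases if this fails. Put $R=2qK$, and consider two experiments.

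In the \emph{ideal} experiment, $\zeta$ is uniform on $[-R-K,R+K]^q$ and independent of everything else. Condition on $H,H'$ satisfying the norm bounds. Then $Z$ is independent of the Gaussian matrices $G,G'$. For $X\in\mathcal E$, the distribution of $Z$ gives mass at least
\[
\delta^{k-w}\Big(\frac{\delta}{2R+2K}\Big)^q\ge\delta^{(1-10\gamma)k}
\]
to the closed ball of radius $K^2\delta$ about $Z$, by \eqref{eq:budget}. Lemma \ref{lem:border}, with $K_1=K^2$, provides a decoder for $Y^+$ from its entries on $\Omega$ and on the border. By \eqref{eq:schur}, an estimate with the accuracy stated there determines $X$ to within $O(\delta^{\gamma(1-\gamma)/4})\le\delta^{\gamma/5}$.

In the \emph{actual} experiment, the decoder draws $\zeta_0$ uniformly from $[-R,R]^q$ and declares $\Xi\zeta_0$ to be the border of $Y^+$. It computes perturbed entries of $Y^+$ on $\Omega$ from \eqref{eq:schur} and runs the decoder of the ideal experiment. This corresponds to $\zeta=\zeta_0-\Lambda X$. When the norm bounds hold, the conditional density of this $\zeta$, given $X,G,H,G',H',\Omega$, is at most $(1+K/R)^q\le2$ times the ideal density. On that event, probabilities therefore at most double. This gives (a), and it gives (b) with the factor $N^{-6}/4+2N^{-6}/4\le N^{-6}$.
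\end{proof}

From now on, put $\rho=\delta^{1-\gamma}$ and $\sigma=\rho^{\gamma/4}$.

\begin{lem}\label{lem:border}
Let $Z\in\R^{(m+s)\times(n+s)}$ have arbitrary distribution $\nu$. Let $a_1,\dots,a_{m+s}\in\R^{m+s}$ and $b_1,\dots,b_{n+s}\in\R^{n+s}$ be Gaussian, with these vectors, $Z$, and $\Omega$ independent. Fix $K_1$ depending only on $m,n,k$, and call $Z$ \emph{simple} if
\[
\nu\{Z':\|Z'-Z\|\le K_1\delta\}\ge\delta^{(1-10\gamma)k}.
\]
There is a decoder that receives the vectors, $\Omega$, and $\delta$-perturbations of the entries $a_i^\T Zb_j$ on $\Omega$ and on the border, and that either erases or estimates all entries, such that the following hold.
\begin{itemize}
\item[(a)] The event that some estimate is off by more than $3L^2\sigma$ is negligible.
\item[(b)] For every Borel set $\mathcal E$ of simple matrices, the probability that $Z\in\mathcal E$ and the decoder erases is at most $N^{-6}\nu(\mathcal E)/4$ plus a negligible term.
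\end{itemize}
\end{lem}

\begin{proof}
The decoder draws $\omega$ uniformly from $[0,1)$ and uses the quantizer $\langle y\rangle=\lfloor y/\rho+\omega\rfloor$. On a given interval of length $x$, this quantizer is nonconstant with probability at most $x/\rho$.

\emph{Probes.} Let $M=\lceil(1-2\gamma)m\rceil$ and $M'=\lceil(1-2\gamma)n\rceil$. A \emph{probe} consists of vectors $u_0,u_1,\dots,u_M\in\R^{m+s}$ and $v_1,\dots,v_{M'}\in\R^{n+s}$, together with a set $\Gamma\subseteq([M]\times[M'])\setminus\{(1,1)\}$. In a \emph{random probe}, the vectors are Gaussian and each position belongs to $\Gamma$ with probability $p$, all independently.

Let $\tau$ be the polar angle of the pair formed by the first coordinates of $u_1$ and $u_0$, with $\tau=0$ if both vanish. Put
\[
\bar u=u_1\cos\tau+u_0\sin\tau,\qquad\bar u'=-u_1\sin\tau+u_0\cos\tau.
\]
For a random probe, rotational invariance shows that $\tau$ is uniform and independent of $(\bar u,\bar u')$. Let $U$ be the list of the quantized values
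\[
\langle u_i^\T Zv_j\rangle\quad((i,j)\in\Gamma,\ i\ge2),\qquad\langle\bar u^\T Zv_j\rangle,\ \langle\bar u'^\T Zv_j\rangle\quad((1,j)\in\Gamma),
\]
and let
\[
V=\langle u_1^\T Zv_1\rangle,\qquad T=u_0^\T Zv_1.
\]
For a fixed probe and fixed $\omega$, these are functions of $Z$. The probe is \emph{decisive} at $(Z,\omega)$ if the conditional distribution of $T$, given the values that $U$ and $V$ take at $Z$, puts mass at least $1-\sigma$ on some interval $[x-2\sigma,x+2\sigma]$ with $x\in\sigma\mathbb Z$. Let $\hat T$ be the least such $x$. For every fixed probe and $\omega$,
\begin{equation}\label{eq:sound}
\Pr[\text{the probe is decisive and }|\hat T-T|>2\sigma]\le\sigma.
\end{equation}

\emph{Probes that the decoder can evaluate.} A \emph{mixture} of the $a_i$ is a vector $\ell^{-1/2}\sum\pm a_i$, where the sum runs over $\ell\in\{1,L\}$ distinct indices, at most one of which lies in $[m]$. That index, if present, is the \emph{label} of the mixture. Otherwise the mixture is \emph{free}. Mixtures of the $b_j$ are defined in the same way.

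A pair $(u,v)$ of mixtures is \emph{available} if one of them is free or if their labels form a position in $\Omega$. In that case $u^\T Zv$ is a linear combination of observed entries, and it is known to within $L\delta$. A probe is \emph{admissible} for $(i_0,j_0)\in[m]\times[n]$ if:
\begin{itemize}
\item all $u_i$ are mixtures of the $a$'s and all $v_j$ are mixtures of the $b$'s;
\item $u_0$ has label $i_0$, $v_1$ has label $j_0$, and $u_1$ is free;
\item $(u_i,v_j)$ is available for all $(i,j)\in\Gamma$, and $(u_0,v_j)$ is available for all $(1,j)\in\Gamma$.
\end{itemize}
The admissible probes are independent of $(Z,\omega)$, and their number is bounded in terms of $m,n,k$. For each of them, the numbers quantized in $U$ and $V$ are known to within $2L\delta$. Since $\delta/\rho=\delta^\gamma$, the decoder computes all these $U$ and $V$ correctly, for all perturbations, outside a negligible event.

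\emph{The decoder.} For each $(i_0,j_0)$, the decoder looks for a decisive admissible probe. It erases if for some position there is none. The number $T$ is a combination of border entries and of $a_{i_0}^\T Zb_{j_0}$, where the latter has a coefficient of absolute value at least $1/L$. If $|\hat T-T|\le2\sigma$, this entry is thus obtained to within $L(2\sigma+L\delta)\le3L^2\sigma$. So (a) follows from \eqref{eq:sound} and a union bound.

For (b), fix $(Z,\omega)$ with $Z$ simple, outside the negligible set of Lemma \ref{lem:area} below. Apply Lemma \ref{lem:embed} below to the Borel set of probes that are decisive at $(Z,\omega)$. The probability that some position has no decisive admissible probe is at most $mnN^{-8}\le N^{-6}/4$.
\end{proof}

\begin{lem}\label{lem:area}
For all $(Z,\omega)$ with $Z$ simple, outside a set of negligible probability, a random probe is decisive with probability at least $\gamma$.
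\end{lem}

\begin{proof}
For discrete random variables, write $\pi(V|U)$ for the conditional probability mass function evaluated at the realized values. For any subprobability kernel $\kappa$ and any $t>0$, summing over the values in question gives
\begin{equation}\label{eq:lr}
\Pr[\pi(V|U)\le t\,\kappa(V|U)]\le t.
\end{equation}
Below, $\pi$ is always computed for $Z\sim\nu$, with $\omega$, the vectors, and the sets of positions held fixed. Negligible events refer to all randomness jointly.

\emph{Step 1: many entries are predictable.} Let $\Gamma^+$ be obtained by adding $(1,1)$ to $\Gamma$ with probability $p$. For $e=(i,j)\in[M]\times[M']$, put $V_e=\langle u_i^\T Zv_j\rangle$. Call $e$ \emph{predictable} if
\[
\pi(V_e|V_{\Gamma^+\setminus\{e\}})\ge\rho^{1-\gamma}.
\]
Order $\Gamma^+$, and let $V_{<e}$ be the values at the elements that precede $e$. By \eqref{eq:lr}, outside a negligible event, all $e\in\Gamma^+$ satisfy
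\[
\pi(V_e|V_{\Gamma^+\setminus\{e\}})\ge\rho^\gamma\pi(V_e|V_{<e}).
\]
Each unpredictable $e\in\Gamma^+$ then has $\pi(V_e|V_{<e})\le\rho^{1-2\gamma}\le\delta^{1-3\gamma}$.

Because of the random offset $\omega$, all $V_e$ are constant on the ball of radius $K_1\delta$ about $Z$, outside an event of probability $O(\delta/\rho)$. For simple $Z$ this gives
\[
\prod_{e\in\Gamma^+}\pi(V_e|V_{<e})=\pi(V_{\Gamma^+})\ge\delta^{(1-10\gamma)k}.
\]
Hence at most $(1-10\gamma)k/(1-3\gamma)$ elements of $\Gamma^+$ are unpredictable.

\emph{Step 2: predictability of $(1,1)$ makes the probe decisive.} Since $u_1=\bar u\cos\tau-\bar u'\sin\tau$, the list $U$ leaves at most $3^{M'}$ possibilities for $V_\Gamma$. Let $\kappa(\cdot|U)$ be $3^{-M'}$ times the sum, over these possibilities, of the conditional distributions of $V$ given $V_\Gamma$. By \eqref{eq:lr}, we have $\pi(V|U)\ge\rho^{\gamma/4}\pi(V|V_\Gamma)$ outside a negligible event. If $(1,1)$ is predictable, it follows that
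\begin{equation}\label{eq:heavy}
\pi(V|U)\ge\rho^{1-3\gamma/4}.
\end{equation}

Draw $Z'$ from $\nu$ conditioned on the realized value of $U$, and let $V',T'$ be the corresponding values of $V,T$. Put
\[
z=\big(\bar u^\T(Z'-Z)v_1,\ \bar u'^\T(Z'-Z)v_1\big)\in\R^2.
\]
As $U$ involves $u_0,u_1$ only through $\bar u,\bar u'$, the vector $z$ is independent of $\tau$. If $|T'-T|>\sigma$, then $z$ has Euclidean length greater than $\sigma$. If $V'=V$, then $|z_1\cos\tau-z_2\sin\tau|\le\rho$. Therefore
\[
\Pr[V'=V,\ |T'-T|>\sigma]\le\Pr[|\cos\tau|\le\rho/\sigma]\le\rho^{1-\gamma/4}.
\]
By Markov's inequality, the conditional probability of this event, given $Z$, $\omega$, and the probe, is at most $\rho^{1-\gamma/2}$ outside a negligible event. The conditional probability of $V'=V$ is $\pi(V|U)$. Dividing by \eqref{eq:heavy}, we find that the conditional distribution of $T$ given $(U,V)$ has mass at most $\rho^{\gamma/4}=\sigma$ at distance more than $\sigma$ from the realized value. The probe is thus decisive.

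\emph{Step 3: symmetry.} Let $\mathcal N$ be the union of the negligible events above. By Markov's inequality, $\Pr[\mathcal N|Z,\omega]\le p\gamma$ outside a negligible set of $(Z,\omega)$. Fix such a pair with $Z$ simple.

Predictability of $e$ is independent of whether $e\in\Gamma^+$. By row and column symmetry, its probability is the same for all $e$. Since $pMM'\ge(1-4\gamma)k$, taking expectations in Step 1 gives
\[
\Pr[(1,1)\text{ is unpredictable}\mid Z,\omega]\le\frac{1-10\gamma}{(1-3\gamma)(1-4\gamma)}+\gamma\le1-2\gamma.
\]
By Step 2, the probe is decisive with probability at least $2\gamma-p\gamma\ge\gamma$.
\end{proof}

\begin{lem}\label{lem:embed}
Let $\mathcal G$ be a Borel set that contains a random probe with probability at least $\gamma$, and let $(i_0,j_0)\in[m]\times[n]$. With probability at least $1-N^{-8}$ over the $a_i$, the $b_j$, and $\Omega$, some probe admissible for $(i_0,j_0)$ lies in $\mathcal G$.
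\end{lem}

\begin{proof}
Split a random probe into $M+M'+1\le N+1$ independent components, in the following order:
\[
u_0;\quad v_1;\quad u_1;\quad\big(v_j,\mathbf 1_{\{(1,j)\in\Gamma\}}\big),\ 2\le j\le M';\quad\big(u_i,(\mathbf 1_{\{(i,j)\in\Gamma\}})_{j\in[M']}\big),\ 2\le i\le M.
\]
We choose their values one at a time. Let $\Phi_t$ be the probability of $\mathcal G$ when the first $t$ components have the chosen values and the others are random. Thus $\Phi_0\ge\gamma$. Call $a_i$ with $i>m$ and $b_j$ with $j>n$ \emph{border vectors}. We first suppose that there are infinitely many of them and use them in order. At the end we check that $s$ on each side suffice. Put $\eta=N^{-10}$. There are two ways of producing a component.

\emph{Forced choices.} Let $W$ be a Borel set of values of the next component, determined by the past, with probability at least $\eta$. Take $L$ unused border vectors. Choose a mixture of them, together with arbitrary indicator bits, so that the resulting value lies in $W$. The projection of $W$ onto the vector coordinate has Gaussian measure at least $\eta$. By Lemma \ref{lem:hit} below, such a choice exists except with conditional probability $16\eta^{-2}e^{-L/16}\le16N^{-11}$, in which case we abort.

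\emph{Candidates.} A column candidate is the next unused $b_{j'}$ with $j'\in[n]\setminus\{j_0\}$, together with the bit $\mathbf 1_{\{(i_0,j')\in\Omega\}}$. A row candidate is the next unused $a_{i'}$ with $i'\in[m]\setminus\{i_0\}$. Its $j$th bit is $\mathbf 1_{\{(i',j')\in\Omega\}}$ if $v_j$ has label $j'$, and an auxiliary Bernoulli$(p)$ bit if $v_j$ is free. When these vectors run out, we use unused border vectors with auxiliary bits. No vector and no position is examined twice. So, given the past, candidates are independent and distributed as the component being chosen.

For $t=1,2,3$, make a forced choice with $W=\{\Phi_t\ge\Phi_{t-1}/2\}$, which has probability at least $\Phi_{t-1}/2\ge\gamma/8\ge\eta$. For $t=1$ replace one of the $L$ border vectors by $a_{i_0}$, and for $t=2$ by $b_{j_0}$. Then $\Phi_3\ge\gamma/8$. Any continuation by candidates and forced choices yields an admissible probe.

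Let $t>3$, and write $\varphi$ for $\Phi_t$ as a function of the new component, so that $\E\varphi=\Phi_{t-1}$. Define
\[
h=\max\{x:\Pr[\varphi\ge x]\ge\eta\},\qquad h'=h+t\eta,\qquad\Psi_t=\Phi_t+t\eta.
\]
Draw one candidate and, with probability $\gamma$, a second one. Keep the one with the larger $\varphi$. If it has $\varphi+t\eta<h'/(1+\gamma)$, discard it and make a forced choice with $W=\{\varphi\ge h\}$. Let $\chi_t$ be the indicator of this forced choice.

To analyze the rule, let $\psi$ be $\varphi+t\eta$ clipped to the interval $[h'/(1+\gamma),h']$, and let $\psi_*$ be the largest value of $\psi$ among the candidates drawn. Unless we abort,
\begin{equation}\label{eq:step}
\Psi_t\ge(1+\gamma)^{\chi_t}\psi_*.
\end{equation}
Since $\Pr[\varphi>h]\le\eta$ and $0\le\varphi\le1$, we have $\E\psi\ge\Psi_{t-1}$. With $\psi'$ an independent copy of $\psi$,
\[
\E\frac1{\psi_*}=\E\frac1\psi-\frac\gamma2\E\frac{|\psi-\psi'|}{\psi\psi'},\qquad\E\psi\,\E\frac1\psi=1+\frac12\E\frac{(\psi-\psi')^2}{\psi\psi'}.
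\]
The clipping ensures that $|\psi-\psi'|\le\gamma h'/(1+\gamma)\le\gamma\E\psi$. The two identities therefore give
\[
\E[1/\psi_*]\le1/\E\psi\le1/\Psi_{t-1}.
\]
Together with \eqref{eq:step}, this shows that
\[
J_t=(1+\gamma)^{\chi_4+\dots+\chi_t}/\Psi_t,\qquad t\ge3,
\]
set to zero upon abortion, is a supermartingale. Its initial value is at most $8/\gamma\le8\sqrt N$.

At the end, $\Phi$ is the indicator of $\mathcal G$. If the completed probe is not in $\mathcal G$, then $\Psi\le(N+1)\eta$, so $J\ge N^9/2$. If more than $f$ forced choices were made after step $3$, then $J\ge(1+\gamma)^f/2\ge N^{10}/2$. By Markov's inequality, the probability of completing the probe with either outcome is at most $16N^{-8.5}$.

It remains to count border vectors. Let $D$ be the number of second row candidates. The number of row candidates is at most $(1-2\gamma)m+D$. It exceeds $m-1+L$ with probability at most
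\[
e^{-(2\gamma m+L-1)}\E e^{D}\le e^{1-L},
\]
because $\E e^D\le e^{(e-1)\gamma m}$. The same bound holds for columns. Outside the events considered, each side uses at most $L(f+2)+L=s$ border vectors. The total failure probability is at most
\[
16N^{-8.5}+16(N+1)N^{-11}+2e^{1-L}\le N^{-8}.\qedhere
\]
\end{proof}

The last lemma says that a few Gaussian vectors have a mixture in any set that is not too small, whatever the ambient dimension. It is related to the sampling of sets by random subspaces \cite{KR}, and its proof is in the style of stochastic localization \cite{Eldan}.

\begin{lem}\label{lem:hit}
Let $W\subseteq\R^\ell$ be a Borel set of Gaussian measure at least $\eta>0$. Let $F$ be a Gaussian $\ell\times L$ matrix, and let $\Theta=\{\pm L^{-1/2}\}^L$. Then
\[
\Pr[F\theta\notin W\text{ for all }\theta\in\Theta]\le16\eta^{-2}e^{-L/16}.
\]
\end{lem}

\begin{proof}
Put $S_*=16e^{-L/16}$. We may assume that $\eta^2>S_*$. Let $(F_t)_{0\le t\le1}$ be a matrix Brownian motion with $F_1=F$. Write $\E_\theta$ for the average over $\Theta$ and $|\cdot|$ for the Euclidean (Frobenius) norm. Each $F_t\theta$ is a standard Brownian motion. By martingale representation, the continuous martingale $\phi_t(\theta)=\Pr[F\theta\in W|F_t]$ satisfies $d\phi_t(\theta)=z_t(\theta)^\T dF_t\,\theta$ for an adapted process $z_t(\theta)\in\R^\ell$.

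Let $S_t=\E_\theta\phi_t^2$. By It\^o's formula, $S_t$ has drift $\E_\theta|z_t|^2$. Its quadratic variation has rate
\[
4\big|\E_\theta[\phi_tz_t\theta^\T]\big|^2\le4\lambda_t\E_\theta|z_t|^2,
\]
where $\lambda_t$ is the largest eigenvalue of $\E_\theta[\phi_t^2\theta\theta^\T]$. The inequality follows by pairing with a matrix of unit Frobenius norm and applying Cauchy--Schwarz.

For a unit vector $x\in\R^L$, Hoeffding's inequality and $0\le\phi_t\le1$ give
\[
\E_\theta[\phi_t^2(x^\T\theta)^2]\le S_t/8+\Pr_\theta[(x^\T\theta)^2>1/8]\le S_t/8+2e^{-L/16}.
\]
Thus $\lambda_t\le S_t/4$ as long as $S_t\ge S_*$. The drift of $1/S_t$ is then at most
\[
(-S_t^{-2}+4\lambda_tS_t^{-3})\E_\theta|z_t|^2\le0.
\]
So $1/S_t$, stopped when $S_t$ reaches $S_*$, is a bounded supermartingale with initial value at most $\eta^{-2}$. If no $F\theta$ lies in $W$, then $S_1=0$, and the level $S_*$ is reached. This has probability at most $S_*\eta^{-2}$.
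\end{proof}

\end{document}
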